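\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\title{Exact Solution of Large Perturbed Economic Load Dispatch Problems With Valve-Point Effect by One Fixed MIQP, and in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
The economic load dispatch problem (ELDP) with valve-point effect is nonsmooth, nonconvex and hard in the worst case. Azzam, Selvan, Lef\`evre and Absil observed that one mixed-integer quadratic program (MIQP) with very few pieces per unit nevertheless often returns its exact global solution. We prove that this is the rule for large fleets. The fleet is arbitrary, provided that the valve ripple dominates the quadratic curvature. Three coefficients of each unit are slightly perturbed at random, and the demand is drawn from the operating range. With probability tending to one as the number $n$ of units grows, a surrogate with two segments per unit has exactly the same minimizer as the ELDP. A single segment can lose an amount proportional to $n$. We also show that the exact minimizer can be computed in $O(n)$ arithmetic operations. Both results rest on an analysis of the duality gap, which yields two sharp laws. The gap, multiplied by an explicit density of order $n$, is asymptotic to $(3/\pi^2)\ln^2 n$. The global solution differs from the merit-order dispatch in $(6\ln 2/\pi^2+o(1))\ln n$ units, whatever the fleet.
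\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{haring} a given load among generating units at least cost is a convex problem as long as fuel costs are quadratic. The rectified sine that models the valve-point effect~\cite{Walters93} destroys this property, and the resulting ELDP contains the subset-sum problem as a special case. It has mostly been attacked with stochastic heuristics, see, e.g.,~\cite{Sinha03}. Its local minima, at which the units tend to sit on valve points, are analyzed in~\cite{Zhan15}.

Global guarantees came from mixed-integer programming. Pedroso, Kubo and Viana~\cite{Pedroso14} and Azzam \emph{et al.}~\cite{Azzam14} solve a sequence of increasingly fine under-approximations and prove convergence in the limit; see also~\cite{Absil18,VanHoorebeeck20}. Azzam \emph{et al.} made a further observation that this theory does not explain. They replaced the rectified sine by a crude sawtooth, or by three of its tangents, solved one MIQP, and often obtained the exact global solution. This raises two questions. When does a fixed surrogate solve the ELDP exactly, and how much work does the exact solution require?

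In this paper we answer both questions for large fleets whose valve ripple dominates the quadratic curvature. We use a perturbation model in the spirit of smoothed analysis~\cite{Spielman04}. The following statements hold with probability tending to one. (i)~Every tangent surrogate that touches the cost at the valve points and at the capacity limits has the same unique minimizer as the ELDP (Theorem~\ref{th:exact}). Two segments per unit suffice. (ii)~This minimizer can be found in $O(n)$ operations (Theorem~\ref{th:linear}). (iii)~The duality gap and the number of units that leave the merit order obey limit laws with the universal constants $3/\pi^2$ and $6\ln2/\pi^2$ (Theorem~\ref{th:gap}). The value of the first constant is what makes (ii) work. We also show that the sawtooth alone is in general not enough (Proposition~\ref{pr:saw}).

The closest earlier results concern other problems. The Shapley--Folkman argument bounds the duality gap of a separable problem with one constraint by a constant~\cite{Aubin76}. For the knapsack problem with uniform random data, Lueker~\cite{Lueker82} and Goldberg and Marchetti-Spaccamela~\cite{Goldberg84} showed that the gap has order $\ln^2n/n$. The upper bound was extended to several constraints in~\cite{Dyer89,Borst23}, and Beier and V\"ocking~\cite{Beier04} solved random knapsacks in expected time $n\,\mathrm{polylog}\,n$. These works treat linear problems with identically distributed items and, to our knowledge, do not identify a limiting constant. We borrow the Fourier approach to subset sums from~\cite{Hoberg19,Borst23}, isolation by random costs from~\cite{Beier06}, the notion of a core from~\cite{Balas80}, and the two-list search from~\cite{Horowitz74}.

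Section~\ref{sec:problem} states the problem and the model. Section~\ref{sec:surrogate} introduces the surrogate and a deterministic criterion for its exactness. The duality gap is analyzed in Section~\ref{sec:gap}, and the criterion is verified in Section~\ref{sec:exact}. Section~\ref{sec:linear} gives the linear-time method. Section~\ref{sec:numerical} revisits published numerical results, and Section~\ref{sec:conclusion} concludes.

\section{Problem statement}
\label{sec:problem}

We consider the static ELDP without losses,
\begin{equation}
\begin{aligned}
f^*=\min_{\vec p}\ & f(\vec p)=\sum_{i=1}^n f_i(p_i)\\
\text{s.t. } & \sum_{i=1}^n p_i=D,\qquad l_i\le p_i\le u_i,
\end{aligned}
\label{eq:eldp}
\end{equation}
where
\[
f_i(p)=a_ip^2+b_ip+c_i+d_i|\sin(e_i(p-l_i))|.
\]
The \emph{knots} of unit $i$ are its valve points $l_i+k\pi/e_i$ in $[l_i,u_i]$, together with $u_i$. They form a set $V_i=\{v_{i0}<\dots<v_{ik_i}\}$. The $k$th \emph{arc} is $[v_{i,k-1},v_{ik}]$. It has width $w_{ik}$ and \emph{phase} $e_iw_{ik}$, which equals $\pi$ except possibly for the last arc.

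Fix $M\ge1$ and let $\chi(\vartheta)=(\vartheta-\sin\vartheta)/\vartheta^2$. We make four assumptions, of which the first two hold for every realization.
\begin{itemize}
\item[(A1)] $a_i,d_i,e_i\in[1/M,M]$, $\;b_i,l_i,u_i\in[-M,M]$, and $k_i\ge2$.
\item[(A2)] Every arc satisfies $d_ie_i^2\chi(e_iw_{ik})\ge a_i+1/M$.
\item[(A3)] The units are independent, with possibly different laws. The \emph{design} $(a_i,c_i,l_i,u_i)$ is arbitrary, deterministic or random. Given the design, $b_i,d_i,e_i$ are independent and have densities bounded by $M$, and the density of $b_i$ has total variation at most $2M$. A design may prescribe $k_i$ instead of $u_i$, in which case $u_i=l_i+k_i\pi/e_i$.
\item[(A4)] $D=\sum_il_i+U\sum_i(u_i-l_i)$, where $U$ is uniform on $[0,1]$ and independent of the fleet.
\end{itemize}

On a full arc, (A2) asks that $d_ie_i^2>\pi a_i$ with some margin. For the unit drawn in~\cite[Fig.~1]{Azzam14}, the two sides are $0.52$ and $0.017$. The assumption also excludes a very short last arc. Assumption (A3) holds if an adversary chooses the fleet and small independent uniform errors are added to $b_i,d_i,e_i$. By (A4), our results say that a typical fleet behaves as claimed at all but a vanishing fraction of its load levels.

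The letters $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line. The number $n$ is always large in terms of $M$, and ``w.h.p.'' means with probability tending to one. Since $\chi(\vartheta)\le\vartheta/6$, there are constants with $0<\wl\le w_{ik}\le\wu$ and $k_i\le\bar k$.

Let $\bar f_i$ be the piecewise-linear interpolant of $f_i$ at the knots. We call its slope $\tau_{ik}$ on arc $k$ the \emph{threshold} of that arc. Dropping the index $i$ and writing $\alpha_k=\sin(ew_k)/w_k$, we have
\begin{equation}
\begin{aligned}
\tau_k&=b+a(v_{k-1}+v_k)+\alpha_kd,\\
f'(v_{k-1}+)&=b+2av_{k-1}+ed,\\
f'(v_k-)&=b+2av_k+e\cos(ew_k)\,d.
\end{aligned}
\label{eq:slopes}
\end{equation}
All three sequences increase with $k$, and $\tau_{k+1}-\tau_k\ge c$. In particular, $\bar f_i$ is convex.

\begin{lemma}
\label{le:shape}
(a) There is a constant $\sigma>0$ such that $f_i(p)\ge\bar f_i(p)+\sigma\dist(p,V_i)$.

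(b) Let $\beta$ be the coefficient of $d$ in a one-sided derivative at an end of arc $k$. Then $|\beta-\alpha_k|\ge c$ and $\EE|\beta|^{-1/2}\le C$, the expectation being restricted to the event that this derivative is defined.
\end{lemma}
\begin{IEEEproof}
Let $0\le t\le\vartheta\le\pi$. The integral form of the error of linear interpolation gives $\sin t-(t/\vartheta)\sin\vartheta=t(\vartheta-t)I(t)$, where $I(t)$ is the integral of $\sin(s_1t+s_2\vartheta)$ over $\{s_1,s_2\ge0,\ s_1+s_2\le1\}$. The function $I$ is concave, $I(0)=\chi(\vartheta)$, and
\[
I(\vartheta)=(\sin\vartheta-\vartheta\cos\vartheta)/\vartheta^2\ge\chi(\vartheta)
\]
because $\tan(\vartheta/2)\ge\vartheta/2$. Hence $I\ge\chi(\vartheta)$. At distance $x$ from the left end of an arc of width $w$, we get $f-\bar f\ge(de^2\chi(ew)-a)x(w-x)$, which proves (a).

With $\vartheta=ew_k$, we have $\beta\in\{e,\,e\cos\vartheta,\,-e\}$. Moreover $e-\alpha_k=e\vartheta I(0)$ and $\alpha_k+e\ge\alpha_k-e\cos\vartheta=e\vartheta I(\vartheta)$, and these are at least $c$. Finally, given the design, the phase of the last arc either equals $\pi$ or has a bounded density. This gives the moment bound.
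\end{IEEEproof}

\section{A fixed MIQP surrogate}
\label{sec:surrogate}

On each arc, the rectified sine is a piece of $\sin t$, $t\in[0,\pi]$. A \emph{tangent surrogate} $g=\sum_ig_i$ replaces this piece by the minimum of finitely many tangents to the sine at points of $[0,\pi]$, including the tangents at both ends of the arc. It is minimized under the constraints of~\eqref{eq:eldp}.

Here is the main example. Let $t_i=\dist(e_i(p-l_i),\pi\mathbb Z)$ be the sawtooth of~\cite{Azzam14}, let $\theta_i$ be its value at $p=u_i$, and put
\begin{multline}
g_i(p)=a_ip^2+b_ip+c_i\\
+d_i\min\{t_i,\ \sin\theta_i+(t_i-\theta_i)\cos\theta_i\}.
\label{eq:two}
\end{multline}
By the formulation in~\cite[Sec.~IV]{Azzam14}, this gives an MIQP with one integer and one binary variable per unit. If $u_i$ is a valve point, then $\theta_i=0$ and~\eqref{eq:two} is the plain sawtooth surrogate.

For any tangent surrogate, any knot $v$ and $0<x\le\wl/2$,
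\begin{equation}
\begin{gathered}
0\le g_i(v\pm x)-f_i(v\pm x)\le Cx^2,\\
|g_i'(v\pm x)-f_i'(v\pm)|\le Cx
\end{gathered}
\label{eq:contact}
\end{equation}
wherever these quantities are defined. The first line is Taylor's theorem. For the second, view the piecewise-linear term as a concave function of $x$. Its derivative lies between its difference quotient on $[x,2x]$ and its slope at $0$, and the two differ by $O(x)$. The bounds also hold with $f_i$ in place of $g_i$.

We next recall the merit order. Starting from the lower limits, fill the arcs in order of increasing threshold until the demand is met. The threshold $\lambda$ of the last, partly filled arc is the \emph{price}. Let $\vec v^0$ be the vector of knots reached just before that arc is entered. The merit order minimizes $\sum_i\bar f_i$. Its value $L$ is the Lagrangian lower bound, and $\Gamma=f^*-L$ is the \emph{duality gap}. Define
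\begin{gather*}
r_i(p)=f_i(p)-f_i(v_i^0)-\lambda(p-v_i^0)\ge0,\\
R(\vec p)=\sum_ir_i(p_i),\qquad y(\vec p)=D-\sum_ip_i.
\end{gather*}
Every feasible $\vec p$ satisfies $f(\vec p)=L+R(\vec p)$. We write $[\vec p]$ for the vector of knots nearest to $\vec p$.

\begin{lemma}
\label{le:round}
Every vector of knots $\vec v$ satisfies
\begin{equation}
\Gamma\le R(\vec v)+C|y(\vec v)|.
\label{eq:upper}
\end{equation}
If $R(\vec p)\le\sigma\wl/4$, then
\begin{equation}
R([\vec p])+\tfrac{\sigma}{2}\|\vec p-[\vec p]\|_1\le R(\vec p).
\label{eq:lower}
\end{equation}
At every knot $v$ with $r_i(v)\le\sigma\wl/2$,
\begin{equation}
f_i'(v+)\ge\lambda+\sigma/2,\qquad f_i'(v-)\le\lambda-\sigma/2.
\label{eq:kink}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Some feasible point lies at $\ell_1$ distance $|y(\vec v)|$ from $\vec v$, and the $r_i$ are Lipschitz. This gives~\eqref{eq:upper}. Now let $p$ lie on an arc of width $w$, at distance $x\le w/2$ from its end $v$. Since $r_i\ge0$ at the other end, Lemma~\ref{le:shape} gives
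\[
r_i(p)\ge(1-x/w)\,r_i(v)+\sigma x.
\]
Thus $r_i(v)\le2r_i(p)$. If $r_i(v)\le\sigma\wl/2$, we also get $r_i(p)\ge r_i(v)+\sigma x/2$. Both remaining claims follow.
\end{IEEEproof}

From now on, $G$ is a number with $n^{-1}\le G\le n^{-3/4}$, and $B$ is a sufficiently large constant. An instance is \emph{$G$-regular} if the following hold.
\begin{itemize}
\item[(R1)] $\Gamma\le G$.
\item[(R2)] All feasible $\vec p$ with $f(\vec p)\le f^*+BG^2$ have the same vector $[\vec p]=\vec v^*$.
\item[(R3)] The two smallest right derivatives $f_i'(v_i^*+)$ differ by more than $BG$, and so do the two largest left derivatives $f_i'(v_i^*-)$.
\end{itemize}
Derivatives that point out of $[l_i,u_i]$ are always ignored. For a vector of knots $\vec v$, let $\vec p(\vec v)$ be obtained by adding the whole residual $y(\vec v)$ to one unit. This is the unit with the smallest right derivative if $y(\vec v)>0$, and the one with the largest left derivative if $y(\vec v)<0$.

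\begin{proposition}
\label{pr:regular}
On a $G$-regular instance, $\vec p(\vec v^*)$ is the unique minimizer of $f$ and of every tangent surrogate.
\end{proposition}
\begin{IEEEproof}
Let $\vec p^*$ minimize $f$. Let $g$ be a tangent surrogate or $f$ itself, and let $\vec p$ minimize $g$. By~\eqref{eq:lower} and~\eqref{eq:contact},
\[
f(\vec p)\le g(\vec p)\le g(\vec p^*)\le f^*+CG^2.
\]
Hence $[\vec p]=\vec v^*$ and $\|\vec p-\vec v^*\|_1\le CG$. Within that distance of $v_i^*$, the derivative of $g_i$ equals the corresponding one-sided derivative of $f_i$ at $v_i^*$, up to $O(G)$.

If one unit were above its knot and another below, moving both toward their knots would lower $g$, by~\eqref{eq:kink}. So all deviations have the sign of $y(\vec v^*)$. If a unit other than the one selected in $\vec p(\vec v^*)$ deviated, transferring its deviation to the selected unit would lower $g$, by (R3). The transfer is feasible because $|y(\vec v^*)|\le CG<\wl$.
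\end{IEEEproof}

The tangent at the upper limit cannot be left out. The next statement involves no randomness.

\begin{proposition}
\label{pr:saw}
Assume (A1), (A2), and that every last arc has phase at most $\pi/2$. For all demands in an interval of length at least $cn$, every minimizer $\vec p$ of the plain sawtooth surrogate has $f(\vec p)\ge f^*+cn$.
\end{proposition}
\begin{IEEEproof}
Let $v$ be the last valve point of unit $i$. The sawtooth cost $g_i$ is at least $a_ip^2+b_ip+c_i+d_ie_i(p-v)$, with equality on the last arc. Hence, for all $\lambda'$ in an interval $I_i$ of length at least $c$, the function $g_i(p)-\lambda'p$ is minimized at a point $p_i(\lambda')$ in the middle half of the last arc. It exceeds its minimum by at least $a_i(p-p_i(\lambda'))^2$.

The $I_i$ lie in a bounded range, so some interval $I$ of length $c$ is contained in $cn$ of them. The best response of every unit is nondecreasing in $\lambda'$, and for these $cn$ units it grows at rate $1/(2a_i)$ on $I$. The demands for which the surrogate has an optimal multiplier $\lambda'\in I$ therefore fill an interval of length at least $cn$.

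With one coupling constraint, the duality gaps of $f$ and $g$ are at most $C$~\cite{Aubin76}. For such a demand, the sum of $a_i(p_i-p_i(\lambda'))^2$ over these units is thus at most $C$. All but $O(1)$ of them are then at distance at least $\wl/8$ from their knots, and Lemma~\ref{le:shape} gives $f(\vec p)-L\ge cn$.
\end{IEEEproof}

\section{Sharp asymptotics of the duality gap}
\label{sec:gap}

A \emph{move} takes one unit from $v_i^0$ to an adjacent knot. Its \emph{length} is the signed change of output. Its \emph{cost} is the new value of $r_i$, namely $|\tau_{ik}-\lambda|w_{ik}$ for the arc crossed. The thresholds of a unit are separated, so a unit has at most one knot other than $v_i^0$ with $r_i\le G$, and that knot is reached by a move. A unit that has such a knot is called \emph{marginal}.

Let $q_{ik}(\tau,w)$ be the density of $(\tau_{ik},w_{ik})$ on the event that the arc exists, and let $q=\sum_{i,k}q_{ik}$. A width equals $\pi/e_i$ or $u_i-l_i-(k_i-1)\pi/e_i$, so it has a bounded density. A threshold is $b_i$ plus a function of the other data. Therefore
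\begin{equation}
q_{ik}\le C,\qquad \|q(\cdot+t,\cdot)-q\|_{L^1}\le Cn|t|.
\label{eq:q}
\end{equation}
The expected number of cheap moves per unit of cost is
\begin{equation}
\mu=\mu(\lambda)=2\int\frac{q(\lambda,w)}{w}\,\mathrm dw\le Cn.
\label{eq:mu}
\end{equation}

The price depends on the whole fleet. We remove this dependence by averaging over the demand. Let $\QQ$ be the law under which the fleet is drawn as before and, independently, $(j,k,y)$ is uniform on $\{1,\dots,n\}\times\{1,\dots,\bar k\}\times[0,\wu]$. If arc $k$ of unit $j$ exists, put $\lambda=\tau_{jk}$. If moreover $y<w_{jk}$, form the instance in which this is the partly filled arc and $y(\vec v^0)=y$. Events about instances are understood to include these two conditions. Under $\QQ$, given $j$, $k$ and the data of unit $j$, the other units keep their original independent laws.

\begin{lemma}
\label{le:palm}
Every event $\mathcal A$ satisfies $\PP(\mathcal A)\le C\,\QQ(\mathcal A)$. Moreover, $\PP(\mu<\eta n)\le C\eta$ for all $\eta>0$.
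\end{lemma}
\begin{IEEEproof}
The thresholds are almost surely distinct, so the merit order splits the range of $D$ into one interval per arc. Given the fleet, $D$ has density at most $1/(n\wl)$. Hence
\[
\PP(\mathcal A)\le\frac1{n\wl}\,\EE\sum_{j,k}\int_0^{w_{jk}}\mathbf 1_{\mathcal A}\,\mathrm dy=\frac{\bar k\,\wu}{\wl}\,\QQ(\mathcal A).
\]
The same inequality shows that, under $\PP$, the price has density at most $C\mu(\lambda)/n$. Its range is bounded, which gives the second claim.
\end{IEEEproof}

The cheap moves are described by the following \emph{limit model}. The costs $x_1<x_2<\cdots$ form a Poisson process of rate one. The lengths $z_1,z_2,\dots$ are independent, with a common symmetric density that is bounded by some $\Phi\ge1$ and supported on $\wl\le|z|\le\wu$. The residual $y$ is uniform on $[0,\wu]$. Costs, lengths and residual are independent. For a finite set $S$, write $x(S)=\sum_{m\in S}x_m$ and $z(S)=\sum_{m\in S}z_m$.

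\begin{lemma}
\label{le:poisson}
Let $0<\eta\le1$. Under $\QQ$, condition on $j$, $k$ and unit $j$, with $\mu\ge\eta n$. The other units can be coupled, independently of $y$, with a limit model having $\Phi=C/\eta$, so that their moves of cost at most $G$ have costs and lengths
\[
\{(x_m/\mu,\,z_m):x_m\le\mu G\}.
\]
The total $\QQ$-probability that the coupling fails is at most $CnG^2$.
\end{lemma}
\begin{IEEEproof}
Put $h=G/\wl$. Consider the points $(t,w)=(\tau-\lambda,w)$ of the arcs of the other units with $|t|\le h$. Each unit contributes at most one point, and does so with probability at most $Ch$. By Le Cam's coupling~\cite{LeCam60}, these points agree with a Poisson process of the same intensity, except with probability $Cnh^2$.

Two Poisson processes can be coupled with failure probability at most the $L^1$ distance of their intensities. Under $\QQ$ and given $j$, the price has a bounded density. By~\eqref{eq:q}, replacing the intensity by $q(\lambda,w)\,\mathrm dt\,\mathrm dw$ therefore costs $Cnh^2+Ch$ on average, where $Ch$ accounts for unit $j$.

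Finally, apply the map $(t,w)\mapsto(x,z)=(\mu|t|w,\,w\operatorname{sign}t)$. On $x\le\mu G$, the image intensity is $\mathrm dx$ times $q(\lambda,|z|)/(\mu|z|)\,\mathrm dz$. By~\eqref{eq:mu}, the second factor is a probability density bounded by $C/\eta$.
\end{IEEEproof}

A set of moves must cancel the residual to within about $1/n$, which requires about $n$ sets to choose from. The next lemma shows that this many become available at the cost $t_n$, and that they typically contain $\kappa\ln n$ moves, where
\[
t_n=\frac3{\pi^2}\ln^2n,\qquad\kappa=\frac{6\ln2}{\pi^2}.
\]
These constants come from the theory of partitions into distinct parts~\cite{Hardy18,Erdos41}.

\begin{lemma}
\label{le:count}
Let $x_m\ge0$ and $x_m/m\to1$, as holds almost surely in the limit model.

(a) For fixed $s>0$, the number of sets $S$ with $x(S)\le st_n$ is $n^{\sqrt s+o(1)}$.

(b) For each $\varepsilon>0$ there is $\varepsilon'>0$, depending only on $\varepsilon$, such that for large $n$ at most $n^{1-\varepsilon'}$ sets satisfy both $x(S)\le(1+\varepsilon')t_n$ and $\bigl||S|-\kappa\ln n\bigr|\ge\varepsilon\ln n$.
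\end{lemma}
\begin{IEEEproof}
The number of sets of positive integers with sum at most $t$ is $\exp((1+o(1))\pi\sqrt{t/3})$~\cite{Hardy18}. For each $\delta>0$, all but finitely many $x_m$ lie between $(1-\delta)m$ and $(1+\delta)m$. The exceptions change the count by a bounded factor, and (a) follows.

For (b), let $\Psi(u)=\int_0^\infty\ln(1+\exp(u-x))\,\mathrm dx$, so that $\Psi(0)=\pi^2/12$ and $\Psi'(0)=\ln2$. Put $\gamma=\pi^2/(6\ln n)$. The number of sets with $x(S)\le st_n$ and $u|S|\ge u\kappa'\ln n$ is at most
\[
\exp(\gamma st_n-u\kappa'\ln n)\prod_m\bigl(1+\exp(u-\gamma x_m)\bigr).
\]
By convergence of Riemann sums, the logarithm of this bound divided by $\ln n$ tends to
\[
\frac s2-u\kappa'+\frac{6\Psi(u)}{\pi^2}=\frac{1+s}2-u(\kappa'-\kappa)+O(u^2).
\]
Take $\kappa'=\kappa\pm\varepsilon$, then $u$ small with the matching sign, then $s>1$ close to $1$.
\end{IEEEproof}

We now show that these sets are enough. In the limit model, put
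\[
T_n=\inf\{x(S):|y-z(S)|\le1/n\}.
\]

\begin{lemma}
\label{le:cover}
(a) If $\Phi\le n$, then $T_n\le C\Phi^4\ln^2n$ except with probability $C/n$.

(b) For fixed $\Phi$ and $\varepsilon\in(0,1)$, we have $T_n\le(1+\varepsilon)t_n$ w.h.p., uniformly in the law of the lengths.
\end{lemma}
\begin{IEEEproof}
Let $K$ be a positive integer and $J=C_0K$, where $C_0$ is a large integer constant. Let $A$ be a nonempty finite multiset in $[-K,K]$ of diameter at most $\wu$. Let $\pi_A$ be the proportion of ordered pairs from $A$ at distance at most $2/n$. We claim that, except with probability
\begin{equation}
2\exp(-cK)+CKn\pi_A\exp(-cK/\Phi^2),
\label{eq:claim}
\end{equation}
some $\xi\in A$ and $S\subseteq\{1,\dots,J\}$ satisfy $|y-\xi-z(S)|\le1/n$.

Except with probability $2\exp(-cK)$, each sign occurs at least $(2+\wu)K/\wl$ times among $z_{K+1},\dots,z_J$. Fix $\xi_0\in A$. By adding indices of the appropriate sign to $\{1,\dots,K\}$, we obtain a set $W\subseteq\{1,\dots,J\}$ with $|\xi_0+z(W)/2|\le\wu$. Then
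\begin{equation}
|\xi+z(W)/2-y|\le3\wu\qquad(\xi\in A,\ y\in[0,\wu]).
\label{eq:centre}
\end{equation}
With the lengths fixed, let $\psi$ be the density of $\xi+z(S)+\omega$, where $\xi\in A$, $S\subseteq W$ and $\omega\in[-1/n,1/n]$ are uniform and independent. Its Fourier transform is
\[
\hat A(\theta)\exp\bigl(\mathrm i\theta z(W)/2\bigr)\sinc(\theta/n)\prod_{m\in W}\cos(\theta z_m/2),
\]
where $\hat A$ is the characteristic function of $\xi$ and $\sinc t=(\sin t)/t$. Write $\psi=\psi_0+\psi_1$, where $\psi_0$ collects the frequencies $|\theta|\le\theta_0=1/(3\wu)$.

Let $y\in[0,\wu]$. By~\eqref{eq:centre}, the integrand in the inversion formula for $\psi_0(y)$ has nonnegative real part. This real part is at least $c$ for $|\theta|\le\theta_0/\sqrt J$. Thus $\psi_0(y)\ge c/\sqrt J$. If the claim fails at $y$, then $\psi(y)=0$, so the set of such $y$ has measure at most $CJ\|\psi_1\|_2^2$.

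For $|\theta|\ge\theta_0$, the set of $z\in[-\wu,\wu]$ with $|\sin(\theta z/2)|\le s$ has measure at most $Cs$. Taking $s=c/\Phi$ gives $\EE\cos^2(\theta z_m/2)\le1-c/\Phi^2$. We keep only the factors with $m\le K$ and apply Plancherel's identity twice:
\begin{align*}
\EE\|\psi_1\|_2^2&\le\exp(-cK/\Phi^2)\int|\hat A(\theta)|^2\sinc^2(\theta/n)\,\mathrm d\theta\\
&\le Cn\pi_A\exp(-cK/\Phi^2).
\end{align*}
Here the expectation is restricted to the event that $W$ is defined. This proves~\eqref{eq:claim}. Note also that $x(\{1,\dots,J\})\le2J^2$ except with probability $\exp(-cJ)$.

For (a), take $A=\{0\}$ and $K=\lceil C\Phi^2\ln n\rceil$.

For (b), take $K=\lceil\ln^{2/3}n\rceil$. Let $\mathcal F$ consist of the sets $S\subseteq\{J+1,J+2,\dots\}$ with $x(S)\le(1+\varepsilon/2)t_n$. Removing $J$ indices divides the count in Lemma~\ref{le:count}(a) by at most $2^J=n^{o(1)}$. So w.h.p.\ $|\mathcal F|\ge n$, and every $S\in\mathcal F$ has $|S|\le C\ln n$. Condition on such costs.

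By Chebyshev's inequality, the expected proportion of $S\in\mathcal F$ with $|z(S)|>K$ is $O(\ln^{-1/3}n)$. For $S\ne S'$, the difference $z(S)-z(S')$ has density at most $\Phi$. Hence the expected proportion of pairs with $|z(S)-z(S')|\le2/n$ is at most $(1+4\Phi)/n$. W.h.p.\ the two proportions are at most $1/2$ and $(\ln n)/n$.

Some interval of length $\wu$ in $[-K,K]$ then contains a proportion $c/K$ of the sums $z(S)$, $S\in\mathcal F$. Let $A$ be the multiset of these sums. It is independent of $z_1,\dots,z_J,y$, and $n\pi_A\le CK^2\ln n$. Thus~\eqref{eq:claim} tends to zero. Since $2J^2=o(t_n)$, (b) follows.
\end{IEEEproof}

\begin{theorem}[limit laws]
\label{th:gap}
Assume (A1)--(A4). Let $\vec p^*$ be a global solution of~\eqref{eq:eldp}, and let $N^*$ be the number of units in which $[\vec p^*]$ differs from $\vec v^0$. Then, in probability as $n\to\infty$,
\[
\frac{\mu(\lambda)\,\Gamma}{\ln^2n}\to\frac3{\pi^2},\qquad\frac{N^*}{\ln n}\to\frac{6\ln2}{\pi^2}.
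\]
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{le:palm}, it suffices to fix $\eta>0$ and to show that each exceptional event, intersected with $\{\mu\ge\eta n\}$, has vanishing $\QQ$-probability. Use Lemma~\ref{le:poisson} with $G=(\ln^4n)/n$, so that $\mu G\ge2t_n$.

A set $S$ with $x(S)\le\mu G$ describes moves of distinct units. They lead to a vector $\vec v$ with $R(\vec v)=x(S)/\mu$ and $y(\vec v)=y-z(S)$. By~\eqref{eq:upper} and $\mu\le Cn$,
\begin{equation}
\mu\Gamma\le T_n+C\quad\text{whenever }T_n\le\mu G.
\label{eq:transfer}
\end{equation}
Lemma~\ref{le:cover}(b) now gives $\mu\Gamma\le(1+\varepsilon)t_n$ w.h.p., for every $\varepsilon>0$.

Conversely, suppose that $\mu\Gamma\le2t_n$. By~\eqref{eq:lower}, the vector $[\vec p^*]$ arises from a set $S^*$ with $x(S^*)\le\mu\Gamma$, possibly together with the free move of unit $j$. Moreover, $y$ is within $CG$ of $z(S^*)$ or of $z(S^*)+w_{jk}$. Recall that $y$ is uniform and independent of everything else. For any family of at most $n^{1-\varepsilon'}$ sets determined by the costs, the probability that it contains $S^*$ is therefore at most $CGn^{1-\varepsilon'}=o(1)$.

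By Lemma~\ref{le:count}(a), this excludes $\mu\Gamma\le(1-\varepsilon)t_n$. By Lemma~\ref{le:count}(b) and the upper bound on $\mu\Gamma$, it also excludes $\bigl||S^*|-\kappa\ln n\bigr|\ge\varepsilon\ln n$. Finally, $N^*-|S^*|\in\{0,1\}$.
\end{IEEEproof}

\section{Exactness of the surrogate}
\label{sec:exact}

It remains to verify (R2) and (R3). The first follows from a continuous version of the isolation argument of~\cite{Beier06}.

\begin{lemma}
\label{le:isolate}
The probability that (R1) holds and (R2) fails is at most $CnG^2$.
\end{lemma}
\begin{IEEEproof}
Put $\delta=BG^2$. By~\eqref{eq:lower}, the event yields two $\delta$-optimal dispatches and a unit $i$ with $p_i'-p_i\ge\wl/2$. Fix all data other than $b_i$, including $D$, and let $H(b_i)$ be the optimal value. The function $H$ is concave, with slopes in $[l_i,u_i]$. We have
\begin{align*}
H(b_i+t)&\le H(b_i)+\delta+tp_i,\\
H(b_i-t)&\le H(b_i)+\delta-tp_i'.
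\end{align*}
For $t=6\delta/\wl$, this gives $2H(b_i)-H(b_i+t)-H(b_i-t)\ge\delta$. The left side is nonnegative for all $b_i$, and its integral is at most $t^2(u_i-l_i)$. So $b_i$ lies in a set of measure at most $C\delta$. Summing over $i$ completes the proof.
\end{IEEEproof}

Condition (R3) is more delicate. Bounded densities only separate the extreme derivatives by about $1/n$, which is less than $G$. A larger separation comes from the independence of $b_i$ and $d_i$, which forces the density of a derivative to be small in its tails.

\begin{lemma}
\label{le:edge}
Let $b,d$ be independent, with densities $\rho_b,\rho_d\le C$ and $|d|\le C$. Let $|\alpha|\le C$, $\beta\ne0$ and $|\alpha-\beta|\ge c$. Let $\rho$ be the density of $b+\beta d$ restricted to the event $E=\{b+\alpha d>\lambda\}$. Then, for all $\lambda$ and $s$,
\[
\PP(E,\ b+\beta d\le s)\ge c\,|\beta|\,\rho(s)^3.
\]
\end{lemma}
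\begin{IEEEproof}
Put $m(x)=\rho_b(s-\beta x)\rho_d(x)$. Then $\rho=\rho(s)$ is the integral of $m$ over the half-line $s+(\alpha-\beta)x>\lambda$, and $\rho\le C$. Assume $\rho>0$. Since $m\le C$, at least half of this integral comes from the $x$ with $s+(\alpha-\beta)x>\lambda+c_1\rho$, for a small constant $c_1$.

Split the part of this set that lies in $[-C,C]$ into $O(1/\rho)$ intervals $I$ with $|\alpha|\,|I|\le c_1\rho$. If $x,x'$ lie in the same interval and $\beta x\le\beta x'$, then the point $(b,d)=(s-\beta x',x)$ belongs to $E$ and has $b+\beta d\le s$. The joint density at that point is at least $c\,m(x)m(x')$, and the map has Jacobian $|\beta|$. The probability is thus at least $c|\beta|\sum_I(\int_Im)^2$. By the Cauchy--Schwarz inequality, this is at least $c|\beta|\rho^3$.
\end{IEEEproof}

\begin{lemma}
\label{le:separate}
The probability that (R1) and (R2) hold and (R3) fails is at most $CnG^{4/3}$.
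\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{le:palm} we may work under $\QQ$. We treat right derivatives. For left derivatives, change the signs of $b$, $d$, the thresholds and the price, and run through the arcs in reverse order. Put $\delta=BG$.

Let $X_i=f_i'(v_i^0+)$ if unit $i$ is not marginal and $v_i^0<u_i$, and let $X_i=\infty$ otherwise. For a marginal unit, call the right derivatives at its two knots with $r_i\le G$ its \emph{candidates}. By~\eqref{eq:lower}, every $f_i'(v_i^*+)$ is either $X_i$ or a candidate. So a failure of (R3) implies one of two events.

\emph{1) The two smallest $X_i$ are finite and within $\delta$ of each other.} Condition on $j$, $k$ and unit $j$, which is marginal. The $X_i$, $i\ne j$, are then independent. Let $H_i(s)$ be the probability that $X_i\le s$. The density of $X_i$ is at most the sum, over the arcs $\ell$, of the densities of $f_i'(v_{i,\ell-1}+)$ restricted to $\{\tau_{i\ell}>\lambda\}$.

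Right derivatives increase from knot to knot. Hence the event $\{\tau_{i\ell}>\lambda,\ f_i'(v_{i,\ell-1}+)\le s\}$ implies that $X_i\le s$ or that unit $i$ is marginal. Its probability is at most $H_i(s)+CG$. Apply Lemma~\ref{le:edge} given the design and $e_i$, using~\eqref{eq:slopes}. Then average, using H\"older's inequality and Lemma~\ref{le:shape}(b). The density of $X_i$ at $s$ is at most $C(H_i(s)+G)^{1/3}$.

Let $Y_i=\min_{i'\ne i}X_{i'}$, and let $P_i$ be the probability that $X_i<Y_i<\infty$. Then $P_i=\EE[H_i(Y_i);\,Y_i<\infty]$ and $\sum_iP_i\le1$. The event requires $X_i\in[Y_i-\delta,Y_i]$ for some $i$. By Jensen's inequality, its probability is at most
\[
C\delta\sum_i(P_i+G)^{1/3}\le C\delta n(1/n+G)^{1/3}\le CnG^{4/3}.
\]

\emph{2) A candidate is within $\delta$ of $\min_iX_i$ or of a candidate of another unit.} By~\eqref{eq:slopes} and Lemma~\ref{le:shape}(b), the threshold of an arc and a derivative at one of its ends have a bounded joint density. Given the other units, a unit $i\ne j$ is therefore marginal with a candidate within $\delta$ of a prescribed number with probability at most $CG\delta$. The other units prescribe $O(nG)$ such numbers on average. Summing over $i\ne j$ gives $Cn^2G^3$.

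It remains to compare the candidates of unit $j$ with $\min_iX_i$. This minimum is a function of $\lambda$ and the other units. The same joint density bound, now for $\lambda$ and a candidate, gives probability $C\delta$. Both $n^2G^3$ and $G$ are at most $nG^{4/3}$ in our range of $G$.
\end{IEEEproof}

\begin{theorem}[exactness of a fixed surrogate]
\label{th:exact}
Assume (A1)--(A4). With probability $1-O(n^{-1/25})$, the ELDP has a unique global solution, at most one unit of this solution is off its knots, and it is the unique minimizer of every tangent surrogate, in particular of~\eqref{eq:two}. More precisely, for $0<\eta\le1$, the probability that this fails and $\mu\ge\eta n$ is at most $C\eta^{-7}n^{-1/3}\ln^3n$.
\end{theorem}
\begin{IEEEproof}
Take $G=C_1\eta^{-5}(\ln^2n)/n$ with a large constant $C_1$. If $G>n^{-3/4}$, the claimed bound is trivial. Otherwise, Lemmas~\ref{le:palm}, \ref{le:poisson} and~\ref{le:cover}(a), together with~\eqref{eq:transfer}, give
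\[
\PP(\Gamma>G,\ \mu\ge\eta n)\le CnG^2+C/n.
\]
By Lemmas~\ref{le:isolate} and~\ref{le:separate}, the probability that $\mu\ge\eta n$ and the instance is not $G$-regular is at most
\[
CnG^{4/3}\le C\eta^{-7}n^{-1/3}\ln^3n.
\]
Proposition~\ref{pr:regular} proves the second assertion. The first follows from Lemma~\ref{le:palm} with $\eta=n^{-1/25}$.
\end{IEEEproof}

\section{A global method that runs in linear time}
\label{sec:linear}

By Theorem~\ref{th:gap} and Lemma~\ref{le:count}, about $n$ vectors of knots have $R(\vec v)\le\Gamma$. If the moves are dealt into two groups, each group has only about $n^{1/\sqrt2}$ subsets of cost at most $\Gamma$. The combinatorial search then takes less time than reading the data.

For a vector of knots $\vec v$, let $s(\vec v)$ be the one-sided derivative selected in the definition of $\vec p(\vec v)$. Define the linearized cost
\[
\Lambda(\vec v)=R(\vec v)+(s(\vec v)-\lambda)\,y(\vec v),
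\]
with $\Lambda=R$ when the residual is zero. Algorithm~\ref{al:linear} minimizes $\Lambda$ over two lists. It needs no knowledge of $M$ or of the distributions. Arithmetic operations, comparisons and evaluations of sine and cosine are counted at unit cost.

\begin{algorithm}
\caption{Merit order with a two-list correction}
\label{al:linear}
\begin{algorithmic}[1]
\STATE Compute the price $\lambda$ and the vector $\vec v^0$.
\STATE Find the cheapest move of each unit, and keep the $N=\lceil\ln^3n\rceil$ cheapest of these.
\STATE Sort them by cost and deal them alternately into two groups.
\STATE For each group, list its $\lceil n^{3/4}\rceil$ cheapest subsets.
\STATE Among the vectors $\vec v$ obtained from $\vec v^0$ by applying one subset from each list, find one that minimizes $\Lambda$.
\RETURN $\vec p(\vec v)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[exact solution in linear time]
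\label{th:linear}
Assume (A1)--(A4). Algorithm~\ref{al:linear} can be implemented in $O(n)$ operations, and w.h.p.\ it returns the exact global solution of~\eqref{eq:eldp}.
\end{theorem}
\begin{IEEEproof}
Step~1 is a continuous knapsack problem over $O(n)$ arcs, which median selection solves in linear time~\cite{Balas80}. Step~2 is a selection. One more pass finds the extreme one-sided derivatives of the units that own none of the $N$ moves. Step~4 is done with a heap, in which the successors of a subset append the move that follows its dearest one or substitute it for that one.

For Step~5, consider the pairs with $y(\vec v)\ge0$; the other case is symmetric. The smallest right derivative takes one of $O(N)$ values $s$. Fix $s$ and one of the two lists. In that list, keep the subsets for which a unit of its group, or a unit in neither group, has right derivative at most $s$. Writing $R_1,R_2$ and $Z_1,Z_2$ for the costs and lengths of the two subsets, minimize
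\[
R_1+R_2+(s-\lambda)\bigl(y(\vec v^0)-Z_1-Z_2\bigr)
\]
subject to $Z_1+Z_2\le y(\vec v^0)$. This is done by sorting on length and taking prefix minima. Every value so considered is at least $\Lambda(\vec v)$, with equality for the right choice of $s$ and of the list. Steps~3--5 thus take $n^{3/4}\,\mathrm{polylog}\,n=o(n)$ operations.

For correctness, put $G=(\ln^4n)/n$. By Theorem~\ref{th:gap} and Lemmas~\ref{le:palm}, \ref{le:isolate} and~\ref{le:separate}, w.h.p.\ the instance is $G$-regular and $\mu\Gamma\le1.1\,t_n$. As in the proof of Theorem~\ref{th:gap}, we may fix $\eta$, assume $\mu\ge\eta n$ and use the coupling. W.h.p.\ $2t_n\le x_{N-1}\le\mu G$. The retained moves then have costs $0,x_1/\mu,\dots,x_{N-1}/\mu$, and they include all moves of $\vec v^*$.

Apply Lemma~\ref{le:count}(a) to the sequences $x_{2m-2}/2$ and $x_{2m-1}/2$, with $x_0=0$. Each group has at most $n^{\sqrt{0.55}+o(1)}<n^{3/4}$ subsets of cost at most $\Gamma$. Since $R(\vec v^*)\le\Gamma$, the vector $\vec v^*$ takes part in Step~5.

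By Proposition~\ref{pr:regular} and Taylor's theorem, the winner $\vec v$ satisfies $\Lambda(\vec v)\le\Lambda(\vec v^*)\le\Gamma+CG^2$. By~\eqref{eq:kink}, $|y(\vec v)|\le CG$. Hence $\vec p(\vec v)$ is feasible and
\[
f(\vec p(\vec v))\le L+\Lambda(\vec v)+CG^2\le f^*+CG^2.
\]
Condition (R2) gives $\vec v=\vec v^*$, and Proposition~\ref{pr:regular} concludes the proof.
\end{IEEEproof}

\section{Comparison with published numerical results}
\label{sec:numerical}

We report no new experiments. The standard test cases are small and contain repeated units, so our probabilistic theorems do not apply to them. The mechanisms of the proofs are nevertheless visible in the tables of~\cite{Azzam14}.

Each of the four global solutions reported there has exactly one unit off its knots, as in Proposition~\ref{pr:regular}. The sawtooth misses the optimum twice. In the 13-unit case with a demand of 2520~MW, it finds the right knots but splits the residual between the identical units 12 and 13. This is the tie excluded by (R3). In the 40-unit case, the optimum has unit 35 at its upper limit, where the sawtooth overestimates the cost. This is the defect behind Proposition~\ref{pr:saw}.

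The 40-unit optimum was recovered in~\cite{Azzam14} by adding tangents at $0.35\pi$ and $0.47\pi$, values that are given there without a derivation. With the data of~\cite{Sinha03}, rule~\eqref{eq:two} prescribes $\theta_i=3\pi-0.098\cdot85\approx0.348\pi$ for units 37--39 and $\theta_i=0.042\cdot110-\pi\approx0.471\pi$ for units 34--36.

\section{Conclusion}
\label{sec:conclusion}

For large perturbed fleets with a dominant valve ripple, the global solution of the ELDP has a simple description. It is obtained from the merit order by moving about $0.42\ln n$ units to a neighboring knot and giving the small residual to one unit. The solution depends on the costs only through their values and one-sided derivatives at the knots. For this reason one MIQP with two segments per unit finds it exactly, and so does a linear-time algorithm.

The results are asymptotic, and the error exponents have not been optimized. On a given instance, neither method certifies exactness, although both come with the computable error bound $f(\vec p)-L$. Transmission losses, ramp limits and units that violate (A2) are not covered. Another open case is that of fleets with only a few distinct valve spacings, where the arithmetic relations among the spacings must enter the analysis.

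\end{document}
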